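# Conditions for Global Stability and Exact Gain Limits of a Grid-Connected Converter With Complex Droop Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies one converter with complex droop control, connected to a stiff grid and operating without a current limiter. He et al. proved global stability for its second-order model and non-global stability for its twelfth-order model. We give a frequency condition for *global* stability at every model order. Their hypotheses imply this condition, so their twelfth-order result is in fact global. We then determine the droop gains for which global stability holds at *every* grid voltage, zero included. With line dynamics, and under explicit inequalities on the setpoints and the grid frequency, these gains are exactly $0<\eta\le\eta^*$, with $\eta^*$ in closed form. At nominal frequency, an exact limit persists in the twelfth-order model if the inner loops are fast enough and the current loop is at least twice as fast as the voltage loop. It also holds for the benchmark of He et al., where $\eta^*\approx0.082\,\omega_0$.

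**Index Terms**—Complex droop control, dispatchable virtual oscillator control (dVOC), grid-forming control, Popov criterion, transient stability.

## I. Introduction

Grid-forming converters are expected to stay synchronized through deep voltage dips and large phase jumps. Such events move the state far from equilibrium and excite the line and the inner control loops. A useful stability certificate should therefore be global and should include these fast dynamics.

Complex droop control, also called dVOC, is well suited to such an analysis; see Table I. For islanded networks, almost global stability is known with static lines [2], with line dynamics [3], and with inner loops [4]. For the grid-connected case, He et al. [1, Thm. 7] give a sufficient condition for global stability of the second-order model, which is a form of the averaged forced van der Pol equation [5]. He and Dörfler [6] extend that condition to several converters on a static network. A recent survey of related certificates is [7].

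**Table I. Large-Signal Results for Complex Droop Control**

| Ref. | Setting | Fast dynamics | Result | Condition |
|---|---|---|---|---|
| [2] | Islanded | None | Almost global | Sufficient |
| [3], [4] | Islanded | Lines; also inner loops in [4] | Almost global | Sufficient |
| [1], [6] | Grid | None | Global | Sufficient |
| [1] | Grid | Line, inner loops | Non-global | Sufficient |
| Sec. III | Grid | Line, inner loops | Global | Sufficient |
| Sec. IV | Grid, all voltages | Line, inner loops | Global | Exact in a stated regime |

The closest result to ours is [1, Thm. 11], which treats the twelfth-order model by nested singular perturbations. It leaves three gaps. Its conclusion is not global, and a footnote in [1] raises the possibility of a global version. Its current-loop condition fails for the gains simulated in [1]. Finally, its bound on the droop gain is well below the simulated stability boundary. We know of no earlier global or exact result for the higher-order grid-connected models.

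This paper addresses the three gaps as follows.

- We prove global asymptotic stability at all model orders under one frequency condition, provided the circuit and inner loops are stable for a fixed voltage reference. The hypotheses of both [1, Thm. 7] and [1, Thm. 11] imply ours.
- For the model with line dynamics, we give a closed-form gain limit that is necessary and sufficient for global stability at all grid voltages. The setpoints and grid frequency must satisfy explicit inequalities, and we show that some restriction on the setpoints is unavoidable.
- At nominal frequency, we extend this equivalence to the twelfth-order model. We do so for sufficiently fast, properly ordered inner loops, and for the benchmark gains of [1].

The method is Popov's [8], [9]. It has been applied before to gradient nonlinearities [10] and to power networks [11]. We combine it with a sector property of the complex cubic that goes back to [12] and is used for the Ginzburg–Landau equation in [13]. The main new step is an explicit multiplier that remains valid up to the onset of instability.

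Section II states the model and the problems. Sections III and IV describe the results, Section V evaluates them on the benchmark, and Section VI concludes. Formal statements and proofs are in Appendices A and B.

## II. Modeling and Problem Statement

### A. Full-Order and Reduced-Order Systems

We write the model of [1] with complex states in the grid reference frame:

$$
\begin{aligned}
\dot{\hat v}&=j\omega_\Delta\hat v+\eta\big[(\mu+j\rho)\hat v-e^{j\varphi}i-b|\hat v|^2\hat v\big],\\
l\,\dot i&=-zi+v-v_g,\\
c_f\dot v&=-y_fv-i+i_f, &\dot\zeta_v&=j\omega_\Delta\zeta_v+v-\hat v,\\
l_f\dot i_f&=-k_p^c(i_f-i_f^\star)-k_r^c\zeta_c, &\dot\zeta_c&=j\omega_\Delta\zeta_c+i_f-i_f^\star,\\
i_f^\star&=-k_p^v(v-\hat v)-k_r^v\zeta_v+y_fv+i.
\end{aligned}\tag{1}
$$

Here $\hat v$ is the voltage reference, $v$ the capacitor voltage, $i$ the line current and $i_f$ the filter current. The grid has voltage $v_g\ge0$ and frequency $\omega_g$, the nominal frequency is $\omega_0$, and $\omega_\Delta=\omega_0-\omega_g$. We set $z=r+j\omega_gl$, $y=1/z$ and $y_f=g_f+j\omega_gc_f$. The setpoints and the voltage gain $\alpha$ enter through

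$$
\mu+j\rho:=e^{j\varphi}\frac{p^\star-jq^\star}{v^{\star2}}+\alpha,\qquad b:=\frac{\alpha}{v^{\star2}}.
$$

Throughout, $\eta,\alpha,r,l,c_f,l_f$ and the inner-loop gains are positive, and $g_f\ge0$.

System (1) has real order twelve. The eighth-order model sets $i_f=i_f^\star$. The fourth-order model sets $v=\hat v$. The second-order model also sets $i=y(\hat v-v_g)$.

Each solution $v_s$ of

$$
\big(e^{j\varphi}y-\mu-j\rho-j\omega_\Delta/\eta+b|v_s|^2\big)v_s=e^{j\varphi}yv_g\tag{2}
$$

gives an equilibrium with $\hat v=v=v_s$, $i=y(v_s-v_g)$, $i_f=y_fv_s+i$ and $\zeta_v=\zeta_c=0$. A solution always exists [1, Prop. 3].

### B. Feedback Form

We call the linear subsystem with input $\hat v$ and output $i$ the *plant*. It is *stable* if its state matrix is Hurwitz, which is automatic at orders two and four.

Let $Z(s)=z+ls$ and $K_\bullet(s)=k_p^\bullet+k_r^\bullet/(s-j\omega_\Delta)$ for $\bullet\in\{v,c\}$. Deviations from equilibrium satisfy $v=Zi$, $i_f=(c_fs+y_f)v+i$ and $i_f^\star=i_f+l_fs\,i_f/K_c$. Hence the plant has transfer function $G=1/\Xi$, where

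$$
\Xi(s)=Z(s)\Big[1+\frac{c_fs}{K_v}+\frac{l_fs(c_fs+y_f)}{K_vK_c}\Big]+\frac{l_fs}{K_vK_c}.\tag{3}
$$

The eighth-, fourth- and second-order models correspond to $l_f=0$, $\Xi=Z$ and $\Xi=z$, respectively. In all cases $G(0)=y$. The linear part of the closed loop is described by

$$
D(s):=\frac{s-j\omega_\Delta}{\eta}+e^{j\varphi}G(s)-\mu-j\rho .
$$

### C. Stability Problems

We call the system *ride-through stable* if it has a globally asymptotically stable equilibrium for every $v_g\ge0$. Since the initial state is arbitrary, this covers any dip depth and any phase jump. We ask two questions.

1. For a given $v_g$, when is an equilibrium of (1) globally asymptotically stable?
2. For exactly which droop gains $\eta$ is the system ride-through stable?

## III. Global Stability of Full-Order Dynamics

### A. Frequency Condition

Assume that the plant is stable. Theorem 2 shows that the equilibrium $v_s$ is globally asymptotically stable if there are $\lambda>0$, $|\theta|<\sqrt3$ and $\vartheta\in[0,1)$ such that

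$$
\operatorname{Re}D(j\omega)+(\theta+\lambda\omega)\operatorname{Im}D(j\omega)+\vartheta\,\frac{3-\theta^2}{4}\,b|v_s|^2\ge0\qquad\forall\omega\in\mathbb R.\tag{4}
$$

No time-scale separation is required. Uniqueness of the equilibrium is part of the conclusion.

### B. Parametric Condition

Define

$$
\sigma:=\operatorname{Re}D(0)+\tfrac34b|v_s|^2,\qquad \nu:=|\operatorname{Im}D(0)|,\qquad L:=\sup_{\omega\ne0}\frac{|G(j\omega)-y|}{|\omega|}.
$$

By Corollary 2.1, condition (4) can be met whenever

$$
\sigma>0,\qquad \eta L<\frac{\sigma}{\sigma+\nu}.\tag{5}
$$

At order two $L=0$, and at order four $L=|y|\,l/r$. If (5) holds with $v_s$ replaced by $0$, it holds for all $v_g$.

*Remark 1 (Comparison with [1]).* Proposition 3 shows that the hypotheses of [1, Thm. 11] imply plant stability and (5). That theorem therefore holds globally.

At order two, (5) reads $\mu<\operatorname{Re}\{e^{j\varphi}y\}+\frac34b|v_s|^2$. In [1, Thm. 7] the constant is $\frac12$, and uniqueness is assumed. Without that assumption $\frac34$ is optimal at every order: if $\sigma=\nu=0$ and $v_s\neq0$, then $-v_s/2$ also solves (2).

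### C. Conditions on the Inner Loops

Let $\omega_\Delta=0$ and define

$$
\tau_v=\frac{c_f}{k_p^v},\quad \tau_c=\frac{l_f}{k_p^c},\quad l_o=\frac{l_f}{k_p^vk_p^c},\quad a_\bullet=\frac{k_r^\bullet}{k_p^\bullet},\quad \gamma=\frac{y_f}{c_f},
$$

$$
\chi=\tau_va_v+\tau_c(|\gamma|+a_v+a_c),\qquad \kappa=\frac1{1-\chi},\qquad r'=r-\kappa^2l_o(a_v+a_c).
$$

Proposition 4 shows that the plant is stable if

$$
\tau_v\ge2\tau_c,\qquad \chi<1,\qquad r'>0,\tag{6}
$$

and that in this case

$$
L\le\frac{|y|}{r'}\Big[l+\kappa l_o+\kappa\big(\tfrac32+\chi\big)\tau_v|z|\Big].\tag{7}
$$

Together, (5)–(7) form a closed-form global certificate for the twelfth-order system.

## IV. Exact Droop Gain Limits

### A. Fourth-Order Dynamics

Let $x_0=\omega_0l/r$ and $y_0=1/(r+j\omega_0l)$, and assume

$$
0<\mu<\operatorname{Re}\{e^{j\varphi}y_0\}.\tag{8}
$$

At nominal frequency, the upper bound is the equilibrium-free condition of [1] for the second-order model. Under (8), the equation $r\mu(1+x^2)=\cos\varphi+x\sin\varphi$ has two roots $x_-<x_0<x_+$. Set

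$$
X=x_0-x_-,\qquad B=\frac{\mu x_+-\rho}{X},\qquad \Gamma=1-\frac{X(1+x_-x_+)}{x_+-x_-},
$$

$$
m_0=X\,\frac{B(1+x_-^2)-\mu(1+x_-x_+)}{\mu(x_+-x_-)}.
$$

The restriction on the setpoints is

$$
B>0,\qquad \rho^2<4B(B-\mu)\Gamma.\tag{9}
$$

Under (8) and (9), and for $|\omega_\Delta|<\sqrt3\,m_0r/l$, Theorem 6 shows that the fourth-order system is ride-through stable **if and only if**

$$
\eta\le\eta^*:=\frac rl\cdot\frac{x_0-x_-}{\mu x_+-\rho}.\tag{10}
$$

For the usual tuning $\varphi=\arctan x_0$, Corollary 6.1 shows that (8) and (9) follow from

$$
0<\mu<|y_0|,\qquad |\rho|\le\tfrac23\,(|y_0|-\mu)\sin\varphi.\tag{11}
$$

### B. Full-Order Dynamics

Let $\omega_\Delta=0$, and let $\omega_-$ be the smallest real solution of $\operatorname{Re}\{e^{j\varphi}G(j\omega)\}=\mu$. Theorem 7 shows, in two cases, that the twelfth-order system is ride-through stable if and only if

$$
\eta\le\eta^*:=\frac{-\omega_-}{\operatorname{Im}\{e^{j\varphi}G(j\omega_-)\}-\rho}.\tag{12}
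$$

The first case is that (8) and (9) hold, $\tau_v\ge2\tau_c$, and $\tau_v$ is small enough. The second case is the benchmark of Section V.

*Remark 2 (Interpretation).* In the settings of Theorems 6 and 7(a), $\eta\le\eta^*$ holds exactly when the linearization at the origin for $v_g=0$ has no eigenvalue in the open right half-plane. Thus one small-signal test at a bolted fault decides ride-through stability. Above $\eta^*$, all sufficiently small positive grid voltages also have an unstable equilibrium.

*Remark 3 (Scope).* For one fixed $v_g>0$, we claim only that (4) is sufficient. The smallness threshold in Theorem 7(a) is not explicit. For given gains, exactness can instead be checked through Lemma 5, as we do for the benchmark.

## V. Case Study

We use the benchmark of [1, Sec. VI-A], with time normalized so that $\omega_0=1$ and with $\omega_g=1$:

- line and filter: $r=0.08$, $l=0.2$, $c_f=l_f=0.05$, $g_f=0.05/30$;
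- inner loops: $k_p^v=1$, $k_p^c=2$, $a_v=a_c=1/(10\pi)$;
- droop control: $\varphi=\arctan2.5$, $p^\star=0.5$, $q^\star=0.2$, $v^\star=\alpha=1$.

Then $\mu\approx1.3714$, $\rho\approx0.38996$ and $|y|\approx4.6424$, so (11) holds. Also $\chi\approx0.0282$ and $r'\approx0.0783$, so (6) holds and (7) gives $L<14.4$. The entries of Table II are evaluations of formulas, not simulations.

**Table II. Certified Droop Gains, in Units of $\omega_0$**

| Order | Grid voltage | Conditions of [1] | This paper |
|---|---|---|---|
| 4 | $0.5$ | Non-global, and only for $\eta<0.038$ | Global for $\eta\le0.097$ |
| 4 | All | Non-global | Global iff $\eta\le\eta^*\approx0.0957$ |
| 12 | All | Not satisfied [1, Ex. 4] | Global for $\eta\le0.062$, by (5)–(7) |
| 12 | All | Not satisfied [1, Ex. 4] | Global iff $\eta\le\eta^*\approx0.0820$ |

The first row uses Remark 4 with $k=0.297$, which is admissible because $|v_s|^2>0.396$. For that case, [1] finds the stability boundary by simulation at $0.100$. The second row remains valid for $|\omega_\Delta|\le0.99$. Comparing the second and fourth rows shows that the inner loops lower the exact limit by about 14%.

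## VI. Conclusion

The full-order stability result of [1] holds globally, and under weaker conditions that ordinary inner-loop gains can meet. In the regimes of Section IV, the largest droop gain that gives global stability at all grid voltages is determined exactly. The exact global boundary of the higher-order models at one fixed nonzero voltage is not settled here. Neither is the effect of current limiting.

## Appendix A. Global Stability Results

**Lemma 1.** Let $N(v)=|v|^2v$ and $|\theta|\le\sqrt3$. For all $v_1,v_2\in\mathbb C$,

$$
\operatorname{Re}\big\{(1-j\theta)\overline{(v_1-v_2)}\,(N(v_1)-N(v_2))\big\}\ge\frac{3-\theta^2}{4}\max\{|v_1|^2,|v_2|^2\}\,|v_1-v_2|^2 .
$$

Nonnegativity of the left side is the known sector property [12], [13].

*Proof.* By rotation, assume $d:=v_1-v_2>0$. With the real number $w=d+2\operatorname{Re}v_2$ we have $|v_1|^2=|v_2|^2+wd$. Hence

$$
N(v_1)-N(v_2)=d\,(|v_1|^2+wv_2)=d\,(|v_2|^2+w^2-w\bar v_2).
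$$

The left side of the claim is therefore at least

$$
d^2\big(|v_2|^2+w^2-|w|\sqrt{1+\theta^2}\,|v_2|\big)\ge\tfrac{3-\theta^2}{4}\,d^2|v_2|^2 .
$$

Exchanging $v_1$ and $v_2$ gives the other bound. ∎

**Theorem 2.** Consider any of the four models, with a stable plant and an equilibrium $v_s$. If (4) holds for some $\lambda>0$, $|\theta|<\sqrt3$ and $\vartheta\in[0,1)$, then this equilibrium is globally asymptotically stable.

*Proof.* Let $e=\hat v-v_s$, and let $\tilde i$ be the deviation of $i$ from equilibrium. Define

$$
k=\vartheta\,\tfrac{3-\theta^2}{4}\,b|v_s|^2,\qquad n(e)=b\big(N(v_s+e)-N(v_s)\big)-ke .
$$

The first equation of (1) becomes

$$
-n(e)=\frac{\dot e-j\omega_\Delta e}{\eta}-(\mu+j\rho-k)e+e^{j\varphi}\tilde i.\tag{13}
$$

*1) Nonlinear part.* Put $c=(1-\vartheta)(3-\theta^2)b/16>0$. Apply Lemma 1 with $\theta$ and with $0$, and use $\max\{|\hat v|,|v_s|\}\ge|e|/2$. This gives

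$$
\operatorname{Re}\{(1-j\theta)\bar e\,n(e)\}\ge c|e|^4,\qquad \operatorname{Re}\{\bar e\,n(e)\}\ge c|e|^4.\tag{14}
$$

Moreover, $n$ is the real gradient of

$$
\Psi(e)=\tfrac b4\big(|v_s+e|^2-|v_s|^2\big)^2+\tfrac12\big(b|v_s|^2-k\big)|e|^2 .
$$

Integrating the second inequality of (14) along a ray gives $\Psi(e)\ge c|e|^4/4$.

*2) Linear part.* Along a solution, define $u=(1+j\theta)e+\lambda\dot e$. Regard $u$ as the input of the stable filter $\lambda\dot e=-(1+j\theta)e+u$, followed by the plant. Take the right side of (13) as the output. This linear system has a Hurwitz state matrix and the proper transfer function

$$
H(s)=\frac{D(s)+k}{1+j\theta+\lambda s}.
$$

Condition (4) says precisely that $\operatorname{Re}H(j\omega)\ge0$.

Thus $-n(e)=Hu+d$, where $Hu$ is the zero-state response and $d$ is the free response. Let $\varrho$ be the norm of the initial deviation of the whole state. Then $|d|+|\dot d|\le C\varrho e^{-\beta t}$ for some $\beta>0$. Here and below, $C$ denotes constants independent of the solution and of time.

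Fix $t_1$ in the interval of existence. Causality and Parseval's identity, applied to $u$ truncated at $t_1$, give $\int_0^{t_1}\operatorname{Re}\{\bar u\,Hu\}\,dt\ge0$. Therefore

$$
\int_0^{t_1}\operatorname{Re}\{\bar u\,n(e)\}\,dt\le-\int_0^{t_1}\operatorname{Re}\{\bar u\,d\}\,dt.\tag{15}
$$

*3) Stability and convergence.* By (14), the left side of (15) is at least

$$
c\int_0^{t_1}|e|^4dt+\lambda\Psi(e(t_1))-\lambda\Psi(e(0)).
$$

On the right side, integrate the $\dot e$ term by parts and apply Hölder's inequality. This bounds that side by $C\varrho\,(\varrho+|e(t_1)|+\|e\|_{L^4(0,t_1)})$. Young's inequality now yields

$$
|e(t_1)|^4+\int_0^{t_1}|e|^4dt\le C\big(\Psi(e(0))+\varrho^2+\varrho^{4/3}\big).
$$

So $e$ is bounded, by a quantity that tends to zero with $\varrho$. The stable plant is driven by $e$, so the same holds for its state deviation. Solutions thus exist for all $t\ge0$, and the equilibrium is Lyapunov stable.

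By (13), $\dot e$ is bounded. Since $e\in L^4$, Barbalat's lemma gives $e\to0$. The plant state then converges as well. ∎

**Corollary 2.1.** If the plant is stable and (5) holds, then $v_s$ is globally asymptotically stable.

*Proof.* Take $\theta=0$. Choose $\vartheta<1$, $L'>L$ and $\nu'>\nu$ such that $\sigma':=\operatorname{Re}D(0)+\frac34\vartheta b|v_s|^2$ is positive and $\eta L'(\sigma'+\nu')\le\sigma'$. Put $\lambda=L'/\nu'$. Since $|D(j\omega)-D(0)-j\omega/\eta|\le L'|\omega|$, the left side of (4) is at least

$$
\sigma'-2L'|\omega|+\lambda(1/\eta-L')\omega^2\ge(\sigma'-L'|\omega|)^2/\sigma'\ge0 .\qquad∎
$$

**Proposition 3.** Under the hypotheses of [1, Thm. 11], which include $\omega_\Delta=0$, the plant is stable and (5) holds.

*Proof.* We use the estimates of [1, App. B]. They are written in the coordinates

$$
\mathbf y_2=i-y(\hat v-v_g),\qquad \mathbf y_3=(v-\hat v,\zeta_v),\qquad \mathbf y_4=(i_f-i_f^\star,\zeta_c).
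$$

In these coordinates the plant is a linear system driven by $f=\dot{\hat v}$. Its state matrix is similar to the original one, and the transfer function from $f$ to $\mathbf y_2$ is $(G(s)-y)/s$.

Let $\psi_i=\|\mathbf y_i\|$ for $i=2,3,4$. Let $U$ be the part of the composite Lyapunov function of [1] that is built from $V_2,V_3,V_4$. It is a positive definite Hermitian form. In our notation, two constants of [1] are

$$
\alpha_1=\operatorname{Re}D(0)+\tfrac12b|v_s|^2\in(0,\sigma],\qquad c_\epsilon=|D(0)|+\epsilon b|v_s|^2>\nu .
$$

The bounds on $\dot V_2,\dot V_3,\dot V_4$ in [1] involve $f$ and $\psi_1$ only through the inequality $|f|\le\eta(c_\epsilon\psi_1+\psi_2)$. For any input $f$ and any number $\psi_1\ge0$ satisfying it, their weighted sum is

$$
\dot U\le\alpha_1\psi_1^2-\psi_1\psi_2-\psi^{\mathsf T}\mathbf M\psi,\qquad \psi=(\psi_1,\dots,\psi_4)^{\mathsf T}.
$$

Here $\mathbf M$ is the matrix that [1] shows to be positive definite under its hypotheses. Taking $f=0$ and $\psi_1=0$ shows that the plant is stable.

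Next, take the sinusoidal steady state for $f=e^{j\omega t}$ with $\omega\neq0$. Then $U$ is constant and $\psi_2=|G(j\omega)-y|/|\omega|$. Choose $\psi_1=\max\{0,(1/\eta-\psi_2)/c_\epsilon\}$. Then $\psi\ne0$, so $\psi_1(\alpha_1\psi_1-\psi_2)>0$. It follows that $\alpha_1(1/\eta-\psi_2)>c_\epsilon\psi_2$. Taking the supremum over $\omega$ gives

$$
\eta L\le\frac{\alpha_1}{\alpha_1+c_\epsilon}<\frac{\sigma}{\sigma+\nu}.\qquad∎
$$

**Proposition 4.** If $\omega_\Delta=0$ and (6) holds, then the twelfth-order plant is stable and (7) holds.

*Proof.* Let $w_\bullet=s/(s+a_\bullet)$. Then $sw_\bullet=s-a_\bullet w_\bullet$, and $|w_\bullet|\le1$ for $\operatorname{Re}s\ge0$. By (3), $G=T/(Z+Z_o)$, where

$$
1/T=1+\tau_vsw_v\big[1+\tau_cw_c(s+\gamma)\big],\qquad Z_o=l_osw_vw_cT .
$$

*1) Bounds on $T$.* Let $\Pi=1+\tau_vs+\tau_v\tau_cs^2$. Since $\tau_v\ge2\tau_c$, we have $|\Pi|\ge\max\{1,|\tau_vs|\}$ on the imaginary axis. The maximum principle, applied to $1/\Pi$ and $\tau_vs/\Pi$, extends this to $\operatorname{Re}s\ge0$. In that half-plane,

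$$
1/T-\Pi=-\tau_va_vw_v+\tau_v\tau_cs\,w_v\big[(\gamma-a_c)w_c-a_v\big]
$$

has modulus at most $\chi|\Pi|$. Hence $T$ is analytic there and $|T|\le\kappa/|\Pi|$. Also

$$
|1+\tau_cw_c(s+\gamma)|=|1+\tau_cs+\tau_c(\gamma-a_c)w_c|\le(\tfrac32+\chi)|\Pi| .
$$

Consequently, for $\operatorname{Re}s\ge0$,

$$
|T|\le\kappa,\qquad |1-T|\le\kappa(\tfrac32+\chi)\tau_v|s|,\qquad |Z_o|\le\kappa l_o\min\{|s|,1/\tau_v\}.\tag{16}
$$

*2) Real part of $Z_o$.* We have $1/Z_o=K_vK_c/(l_fs)+c_fK_c/l_f+c_fs+y_f$. At $s=j\omega\neq0$, its real part is at least $-(a_v+a_c)/(l_o\omega^2)$. By (16),

$$
\operatorname{Re}Z_o=|Z_o|^2\operatorname{Re}(1/Z_o)\ge-\kappa^2l_o(a_v+a_c).
$$

Since $Z_o$ is bounded and analytic, this bound extends to $\operatorname{Re}s\ge0$. There we obtain

$$
|Z+Z_o|\ge r',\qquad |\Xi|\ge r'/\kappa.\tag{17}
$$

*3) Conclusion.* Consider an eigenvector of the plant with eigenvalue $s$, $\operatorname{Re}s\ge0$. If $s\ne0$, the elimination leading to (3) gives $\Xi(s)i=0$, so $i=0$. If $s=0$, the equation for $\zeta_v$ gives $v=0$, so again $i=0$. In both cases (1) forces all other components to vanish, a contradiction. Thus the plant is stable.

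Finally, (7) follows from (16), (17) and the identity

$$
G-y=\frac{(T-1)z-ls-Z_o}{z(Z+Z_o)}.\qquad∎
$$

## Appendix B. Exact Gain Limit Results

### A. A Test for Exactness

Write $\varpi=\omega-\omega_\Delta$ and $e^{j\varphi}G(j\omega)-\mu-j\rho=R(\varpi)+jh(\varpi)$. The real functions $R$ and $h$ do not depend on $\eta$ or $v_g$, and $D(j\omega)=R+j(h+\varpi/\eta)$.

**Lemma 5.** Let the plant be stable. Suppose that $\varpi_-<0$ satisfies $h(\varpi_-)>0$ and that $R<0$ on $(-\infty,\varpi_-)$. Put $\eta^*=-\varpi_-/h(\varpi_-)$. Suppose also that, for some $m>|\omega_\Delta|/\sqrt3$,

$$
P(\varpi):=mR(\varpi)+\varpi h(\varpi)+\varpi^2/\eta^*\ge0\qquad\forall\varpi\in\mathbb R.\tag{18}
$$

(a) The system is ride-through stable if and only if $\eta\le\eta^*$.

(b) Assume further that $R(\pm\infty)<0$ and that $R$ has exactly two zeros $\varpi_-<\varpi_+$, both simple. If $\eta>\eta^*$, then $D$ has a zero in the open right half-plane, and for all sufficiently small $v_g\ge0$ there is an unstable equilibrium.

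*Proof.* (a) Let $\eta\le\eta^*$, and take $\lambda=1/m$, $\theta=-\omega_\Delta/m$ and $\vartheta=0$. The left side of (4) equals

$$
\big[P+(1/\eta-1/\eta^*)\varpi^2\big]/m\ge0 .
$$

This does not involve $v_s$, so Theorem 2 applies for every $v_g$.

Let $\eta>\eta^*$. Then $\operatorname{Im}D$ is positive at $\varpi_-$ and tends to $-\infty$ as $\varpi\to-\infty$. So it vanishes at some $\varpi_1<\varpi_-$, where $D=R(\varpi_1)<0$. For $v_g=0$, the function

$$
\hat v(t)=\sqrt{-R(\varpi_1)/b}\;e^{j(\varpi_1+\omega_\Delta)t},
$$

together with the steady-state response of the plant, is a solution. It does not approach the equilibrium at the origin. Hence no equilibrium is globally attractive.

(b) Suppose that $D$ has no zero in the open right half-plane. For small $\varepsilon>0$, the real part of $D(\varepsilon+j\omega)$ still has exactly two zeros and the sign pattern $-,+,-$. The imaginary part is still positive at the first zero.

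The function $D(s)=s/\eta+O(1)$ has no zeros or poles in $\operatorname{Re}s\ge\varepsilon$. By the argument principle, its continuous argument along this line runs from $-\pi/2$ to $\pi/2$.

Now follow the curve through the three intervals. On the first, it stays in the left half-plane and ends on the positive imaginary axis, so the argument reaches $-3\pi/2$. On the second, it stays in the right half-plane, so the argument ends at a value at most $-3\pi/2$. On the third, the argument changes by at most $\pi$. The final value is at most $-\pi/2$, a contradiction.

A zero of $D$ in the right half-plane is an eigenvalue of the linearization at $v_s=0$. As $v_g\to0$, equation (2) has a solution $v_s\to0$. The Jacobian depends continuously on $v_s$, so this equilibrium is unstable for small $v_g$. ∎

### B. The Fourth-Order System

**Theorem 6.** Assume (8) and (9). Then $m_0>0$. If $|\omega_\Delta|<\sqrt3\,m_0r/l$, the fourth-order system is ride-through stable if and only if (10) holds. For $\eta>\eta^*$, it has an unstable equilibrium for all sufficiently small $v_g\ge0$.

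*Proof.* Put $x=l(\varpi+\omega_0)/r$. Then $\varpi=(r/l)(x-x_0)$ and $G(j\omega)=1/(r(1+jx))$. Vieta's formulas give

$$
\sin\varphi=r\mu(x_-+x_+),\qquad \cos\varphi=r\mu(1-x_-x_+).
$$

Take $\eta=\eta^*=r/(lB)$. Using $Bx_0+\rho=Bx_-+\mu x_+$, we find

$$
\begin{aligned}
(1+x^2)\operatorname{Re}D&=\mu(x-x_-)(x_+-x),\\
(1+x^2)\operatorname{Im}D&=(x-x_-)(Bx^2-\mu x_+x+B-\mu).
\end{aligned}
$$

So $R$ has the sign pattern required in Lemma 5, with $\varpi_-=-rX/l$. Since $\operatorname{Im}D$ vanishes there, $h(\varpi_-)=BX>0$, and (10) agrees with the $\eta^*$ of that lemma.

Take $m=m_0r/l$. Then $(1+x^2)P=(r/l)(x-x_-)F(x)$, where

$$
F(x)=m_0\mu(x_+-x)+(x-x_0)(Bx^2-\mu x_+x+B-\mu).
$$

The definition of $m_0$ gives $F(x_-)=0$. Dividing by $x-x_-$ and using $\mu x_+=BX+\rho$ leaves the quotient

$$
B(x-X)^2-\rho(x-X)+B-\mu-(m_0\mu+BXx_-).
$$

Moreover, $m_0\mu+BXx_-=(B-\mu)X(1+x_-x_+)/(x_+-x_-)$. Hence

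$$
P=\frac rl\,\frac{(x-x_-)^2}{1+x^2}\Big[B(x-X)^2-\rho(x-X)+(B-\mu)\Gamma\Big].\tag{19}
$$

By (9), the bracket is positive for all real $x$, which proves (18). At $x=x_0$, identity (19) gives $mR(0)>0$. Since $R(0)>0$ by (8), we get $m_0>0$. Both parts of Lemma 5 now apply. ∎

**Corollary 6.1.** If $\varphi=\arctan x_0$ and (11) holds, then (8) and (9) hold.

*Proof.* Here $e^{j\varphi}y_0=|y_0|$, so (8) holds, and $x_\pm$ solve $\mu(1+x^2)=|y_0|(1+x_0x)$. Thus $\xi:=-x_-$ satisfies $0<x_0\xi<1$. With $Y=|y_0|/(1+\xi^2)$,

$$
\mu=Y(1-x_0\xi),\qquad |y_0|-\mu=Y\xi X,\qquad \mu x_+=YX .
$$

By (11), $\rho=u\,x_0Y\xi X$ for some $u$ with $|u|\le\frac23\cos\varphi$. Therefore

$$
B=Y(1-ux_0\xi)\ge Y/3,\qquad B-\mu=Yx_0\xi(1-u)\ge Yx_0\xi/3 .
$$

Since $X/x_+=1-x_0\xi$,

$$
\Gamma=1+\xi X-\frac{X(1+\xi^2)}{x_++\xi}\ge1+\xi X-(1+\xi^2)(1-x_0\xi)=x_0\xi(2+\xi^2).
$$

Finally, $X\cos\varphi=\sin\varphi+\xi\cos\varphi\le\sqrt{1+\xi^2}$. Hence

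$$
\rho^2\le\tfrac49(Yx_0\xi)^2(1+\xi^2)<\tfrac49(Yx_0\xi)^2(2+\xi^2)\le4B(B-\mu)\Gamma.\qquad∎
$$

*Remark 4 (A given dip depth).* Let $\omega_\Delta=0$ and $0\le k<\frac34b|v_s|^2$. Suppose that (8) and (9) hold with $\mu$ replaced by $\mu-k$. Then (19), with the same replacement, verifies (4) with $\theta=0$. So $v_s$ is globally asymptotically stable for every $\eta$ up to the value (10) computed with $\mu-k$.

*Example 1 (Condition (9) cannot be dropped).* Take $r=l$, $\omega_0=\omega_g=10$, $\varphi=\arctan10$, $|y|=2.01$, $\mu=1$ and $\rho=10.1$. Then (8) holds. Since $x_-+x_+=20.1$, we have $B=1=\mu$. So (9) fails, and (10) gives $\eta^*=1$.

Let $\eta=1$, and choose $v_g$ in (2) so that $b|v_s|^2=0.1$. Then $(s+1+10j)D(s)=s^2-0.1js+102.01$. The real linearization at $v_s$ has characteristic polynomial

$$
\begin{aligned}
&(s^2+0.2s+102.21)^2+(2-0.1s)^2-0.01\big((s+1)^2+100\big)\\
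&\qquad=s^4+0.4s^3+204.46s^2+40.464s+10449.8741 .
\end{aligned}
$$

Its third Hurwitz determinant is $-0.007376<0$. The equilibrium is therefore unstable, although (10) holds.

### C. The Full-Order System

**Theorem 7.** Let $\omega_\Delta=0$.

(a) Assume (8) and (9), and fix all parameters other than $\eta$, $v_g$ and the inner-loop gains. Fix also the ratios $a_v$ and $a_c$. There is $\bar\tau>0$ such that, whenever $2\tau_c\le\tau_v\le\bar\tau$, the twelfth-order system is ride-through stable if and only if (12) holds. For $\eta>\eta^*$, it has an unstable equilibrium for all sufficiently small $v_g\ge0$. As $\tau_v\to0$, the limit in (12) tends to that in (10).

(b) For the benchmark of Section V, the twelfth-order system is ride-through stable if and only if (12) holds, and $\eta^*\approx0.0820\,\omega_0$.

*Proof.* Here $\varpi=\omega$. In both parts we locate a simple zero $\omega_-<0$ of $R$, define $\eta^*$ by (12), and set

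$$
m=-\omega_-\,\frac{h'(\omega_-)+1/\eta^*}{R'(\omega_-)}.\tag{20}
$$

These choices give $P(\omega_-)=P'(\omega_-)=0$. It remains to verify the hypotheses of Lemma 5.

(a) Let $\tau_v\to0$ with $2\tau_c\le\tau_v$. Then $\chi\to0$ and $l_o=\tau_v\tau_c/c_f\to0$, so the plant is eventually stable by Proposition 4. We have

$$
G-\frac1Z=\frac{(T-1)Z-Z_o}{Z(Z+Z_o)},
$$

and $|Z(j\omega)|$ is at least a constant multiple of $1+|\omega|$. By (16), $G(j\omega)\to1/Z(j\omega)$ uniformly on $\mathbb R$. By (3), all derivatives also converge on bounded intervals.

Hence $R$ eventually has exactly two zeros, both simple, with the same sign pattern as at order four. The numbers $\omega_-$, $\eta^*$ and $m$ converge to their fourth-order values. For $m$, this holds because the double zero in (19) forces (20).

Let $P_0$ denote the function in (19). Fix a small closed interval around its zero on which $P_0''>0$. On this interval we eventually have $P''>0$, and the double zero of $P$ then gives $P\ge0$.

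Outside the interval, $P_0\ge c(1+\omega^2)$ for some $c>0$, while $|P-P_0|=o(1)(1+\omega^2)$ uniformly in $\omega$. So (18) holds, and both parts of Lemma 5 apply.

(b) The plant is stable by Proposition 4. The bounds (16) and (17) give $\kappa<1.03$, $|Z_o|<0.52$ and $|\Xi|>0.076$. With $a=1/(10\pi)$, formula (3) reads

$$
\Xi(s)=Z+0.05Z\,\frac{s^2}{s+a}+\big[0.025+0.00125Z\,(s+\tfrac1{30}+j)\big]\frac{s^3}{(s+a)^2},
$$

where $Z=0.08+0.2(s+j)$.

*1) Values at the critical frequency.* Substitution gives $R(-0.969)\approx-0.031$ and $R(-0.968)\approx0.003$. Let $\omega_-$ be a zero between these points; step 4 shows that it is the smallest one. To the digits shown,

$$
\omega_-=-0.9681,\qquad 1/\eta^*=12.19,\qquad R'(\omega_-)=34.2,\qquad m=0.457,
$$

$$
\xi_0:=\Xi(j\omega_-)=0.07860-0.02162j,\qquad \xi_1:=\tfrac{d}{d\omega}\Xi(j\omega)\big|_{\omega_-}=0.00946+0.22878j .
$$

The inequalities below hold with room for this rounding.

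*2) Tangent approximation.* Put $\delta=\omega-\omega_-$ and $\Xi_1=\xi_0+\xi_1\delta$, and write $\Xi(j\omega)=\Xi_1+E(\omega)\delta^2$. The partial fraction expansion of $\Xi$ is

$$
c_3s^3+c_2s^2+c_1s+c_0+\frac{r_1}{s+a}+\frac{r_2}{(s+a)^2},
$$

with $c_3=0.00025$, $|c_2|\le0.0102$, $|r_1|\le0.09a^2$ and $|r_2|\le0.026a^3$. Let $u_0=j\omega_-+a$ and $u=j\omega+a$. Taking second divided differences gives

$$
-E=c_2+jc_3(2\omega_-+\omega)+\frac{r_1}{u_0^2u}+r_2\Big(\frac2{u_0^3u}+\frac1{u_0^2u^2}\Big).
$$

Since $|u_0|\ge0.96$ and $|u|\ge a$,

$$
|E(\omega)|\le0.015+0.00025|\omega|.\tag{21}
$$

*3) Proof of (18).* We have

$$
P=\omega^2/\eta^*-\rho\omega-m\mu+\operatorname{Re}\{(m-j\omega)e^{j\varphi}/\Xi\}.
$$

For $|\omega|\ge1.5$, this gives

$$
P\ge12.18\,\omega^2-0.39|\omega|-0.63-13.2\,(0.46+|\omega|)>0 .
$$

For $|\omega|\le1.5$, let $P_1$ be $P$ with $\Xi$ replaced by $\Xi_1$. Note that $\Xi_1\ne0$, because $\xi_1/\xi_0$ is not real. Then $|\Xi_1|^2P_1$ is a quartic polynomial with a double zero at $\omega_-$. Expanding it gives

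$$
|\Xi_1|^2P_1=\delta^2Q_1,\qquad Q_1\approx0.639\,\omega^2-0.123\,\omega+0.074 .
$$

In this range, (21) gives $|E|\le0.016$ and $|\Xi_1/\Xi|\le1+0.016\cdot2.47^2/0.076<2.3$. Also $|1/\Xi-1/\Xi_1|=|E|\delta^2/|\Xi\,\Xi_1|$. Therefore

$$
|\Xi_1|^2P\ge\delta^2\big[Q_1-0.037(0.46+|\omega|)\big]\ge\delta^2\big[0.6\,\omega^2-0.2|\omega|+0.04\big]\ge0 .
$$

*4) Sign of $R$.* Let $\phi(\xi)=\operatorname{Re}\{e^{-j\varphi}\xi\}-\mu|\xi|^2$, so that $|\Xi|^2R=\phi(\Xi)$. The function $\phi$ is concave and vanishes at $\xi_0$. Its gradient there has modulus one, because $|e^{j\varphi}-2\mu\xi_0|^2=1-4\mu\phi(\xi_0)$. Hence

$$
|\Xi|^2R\le|\xi_0|^2R'(\omega_-)\,\delta+|E|\delta^2 .
$$

Here $|\xi_0|^2R'(\omega_-)>0.22$. For $-10\le\omega<\omega_-$, we have $\delta<0$ and $|E\delta|<0.16$ by (21), so $R<0$. For $\omega<-10$, we have $|\Xi|\ge(|Z|-|Z_o|)/\kappa>1.2$, so $|G|<\mu$ and again $R<0$.

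All hypotheses of Lemma 5(a) hold, which proves (b). ∎

## References

[1] X. He, L. Huang, I. Subotić, V. Häberle, and F. Dörfler, "Quantitative stability conditions for grid-forming converters with complex droop control," arXiv:2310.09933.

[2] M. Colombino, D. Groß, J.-S. Brouillon, and F. Dörfler, "Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

[3] D. Groß, M. Colombino, J.-S. Brouillon, and F. Dörfler, "The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019.

[4] I. Subotić, D. Groß, M. Colombino, and F. Dörfler, "A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems," *IEEE Trans. Autom. Control*, vol. 66, no. 12, 2021.

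[5] P. J. Holmes and D. A. Rand, "Bifurcations of the forced van der Pol oscillator," *Quart. Appl. Math.*, vol. 35, pp. 495–509, 1978.

[6] X. He and F. Dörfler, "Passivity and decentralized stability conditions for grid-forming converters," arXiv:2310.09935.

[7] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527.

[8] V. M. Popov, "Absolute stability of nonlinear systems of automatic control," *Avtomatika i Telemekhanika*, vol. 22, 1961.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice-Hall, 2002.

[10] O. Gannot, "Frequency criteria for exponential stability," arXiv:1910.10855.

[11] N. Monshizadeh and I. Lestas, "Secant and Popov-like conditions in power network stability," *Automatica*, vol. 101, pp. 258–268, 2019.

[12] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

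[13] N. Okazawa and T. Yokota, "Monotonicity method applied to the complex Ginzburg–Landau and related equations," *J. Math. Anal. Appl.*, vol. 267, 2002.
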